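# Ramsey graphs for the noncommutative relaxations of maximum independent set

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Lovász theta function is at least $\sqrt n$ on every $n$-vertex graph or on its complement. Feige and Krauthgamer showed that on a random graph, $o(\log n)$ rounds of the Lovász-Schrijver method still leave a value of $n^{1/2-o(1)}$. We ask whether a polynomial barrier holds, on every graph or its complement, for all relaxations that remain valid when the 0-1 variables are replaced by projections that need not commute. The tightest such relaxation is the tracial packing number.

We show that there is no such barrier. For every fixed $\epsilon>0$ and all large $n$, we construct an explicit $n$-vertex graph such that it and its complement both have tracial packing number at most $2^{(\log n)^{4/5+\epsilon}}$. The same bound holds for their quantum, commuting-operator and one-shot entanglement-assisted independence numbers, with no restriction on the dimension. Hence the Ramsey numbers defined by any of these parameters grow faster than every polynomial.

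## 1 Introduction

Write $\alpha(G)$ for the largest number of pairwise non-adjacent vertices in a graph $G$, and $\overline G$ for the complement of $G$. A graph is *$K$-Ramsey* if $\alpha(G)$ and $\alpha(\overline G)$ are both at most $K$. Erdős [Erd47] showed that the random graph $G_{n,1/2}$ is $O(\log n)$-Ramsey with probability tending to 1. Explicit $n^{o(1)}$-Ramsey graphs were given by Frankl and Wilson [FW81], and the theory of randomness extractors has since brought $K$ down to a power of $\log n$ [BRSW12, CZ19, Li23].

A *relaxation* of the maximum independent set problem optimizes over a larger feasible set, and so bounds $\alpha(G)$ from above. A basic test of its strength is whether it can show that some graph is Ramsey.

**The square root barrier.** The theta function $\vartheta$ fails this test, since $\vartheta(G)\vartheta(\overline G)\ge n$ for every graph [Lov79]. On $G_{n,1/2}$ its value is $\Theta(\sqrt n)$ [Juh82]; see [PX26] for the sharp constant. Feige and Krauthgamer [FK03] analyzed the stronger semidefinite relaxations of Lovász and Schrijver [LS91] on $G_{n,1/2}$. They showed that the value after $r=o(\log n)$ rounds is roughly $\sqrt{n/2^r}$, and that $\Theta(\log n)$ rounds are necessary and sufficient for exactness.

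In their analysis, all the progress beyond $\vartheta$ comes from *conditioning*. One places a vertex in the independent set and continues with its non-neighbors. This step can be repeated because asking about one vertex does not disturb the answers about the others. We study how much can be proved without that assumption.

**Noncommutative relaxations.** A *tracial algebra* $(M,\tau)$ is a von Neumann algebra with a faithful normal tracial state. The basic example is the algebra of $d\times d$ matrices with the normalized trace. The *tracial packing number* is

$$\alpha_{\rm tr}(G):=\sup\Big\{\sum_v\tau(p_v)\ :\ p_v\in M \text{ are projections, and } p_up_v=0 \text{ for every edge } uv\Big\},$$

where the supremum is also over $(M,\tau)$. Commuting projections give exactly $\alpha(G)$. In general conditioning fails, because $p_up_v=0$ does not imply that $p_wp_up_w$ and $p_wp_vp_w$ are orthogonal.

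Gribling, de Laat and Laurent [GLL18] introduced a sequence of semidefinite relaxations in noncommuting variables. Its first member is $\vartheta(G)$, and its values decrease to $\alpha_{\rm tr}(G)$. Our question is whether the limit of this sequence can be $n^{o(1)}$ on both $G$ and $\overline G$.

**Quantum independent sets.** The same question arises in quantum information. Write $u\simeq v$ if $u$ and $v$ are equal or adjacent. An *operator independent set of size $a$* consists of positive elements $\rho_{i,v}$ of a tracial algebra, for $1\le i\le a$ and all vertices $v$, and an element $\rho\neq0$, such that

$$\sum_v\rho_{i,v}=\rho\ \text{ for all } i,\qquad \rho_{i,u}\,\rho_{j,v}=0\ \text{ whenever } i\ne j \text{ and } u\simeq v. \tag{1}$$

Three standard parameters are obtained by maximizing $a$.

- With matrices, one gets the *entanglement-assisted independence number* $\alpha^*(G)$. It counts the messages that can be sent without error in one use of a channel with confusability graph $G$ [CLMW10].
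- With matrix projections and $\rho=1$, one gets the *quantum independence number* $\alpha_q(G)$ [MR16].
- With projections in any tracial algebra and $\rho=1$, one gets the *commuting-operator independence number* $\alpha_{qc}(G)$ [PSS+16, GLL18].

Similarly, $\chi_{qc}(G)$ is the least number of colors for which there are projections $p_{v,c}$ in a tracial algebra with $\sum_cp_{v,c}=1$ for every vertex and $p_{u,c}p_{v,c}=0$ for every edge [PSS+16]. Restricting to matrices gives the quantum chromatic number $\chi_q(G)\ge\chi_{qc}(G)$ of [CMN+07].

**Earlier bounds.** The classical proofs that Ramsey graphs exist do not carry over to these parameters. The union bound of Erdős has nothing to count, as the dimension is unbounded. The proof of Frankl and Wilson uses rank over a finite field, and such rank bounds can be violated using entanglement [LMM+12]. The analyses of two-source extractors assume independent inputs, whereas here the inputs are correlated outcomes of measurements on an entangled state.

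The available upper bounds include the theta function and Schrijver's variant of it [Bei10, CMR+14] and, for $\alpha_q$, the Haemers rank bound over $\mathbb C$ [LZ21]. The theta function gives $O(\sqrt n)$ on both sides for random graphs and for Paley graphs. Like $\vartheta$, the Haemers bound has product at least $n$ on $G$ and $\overline G$. Using different bounds on the two sides can lower the exponent $1/2$, but we know of no earlier family of graphs, explicit or not, for which the exponent was shown to tend to 0. (The quantum Ramsey theorem of Weaver [Wea17] concerns operator systems and is a different problem.)

**Our results.** We show that Ramsey graphs exist for all the parameters above. A family of graphs is *explicit* if adjacency can be decided in time polynomial in $\log n$.

**Theorem 1.1.** *For every fixed $\epsilon>0$ and all sufficiently large $n$, there is an explicit graph $G$ on $n$ vertices such that*

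$$\alpha_{\rm tr}(G)\le K\quad\text{and}\quad\alpha_{\rm tr}(\overline G)\le K,\qquad\text{where } K=2^{(\log n)^{4/5+\epsilon}}.$$

**Theorem 1.2.** *The graph $G$ of Theorem 1.1 can be chosen so that, for both $H=G$ and $H=\overline G$:*

*(i) Every operator independent set in $H$ has size at most $K$. In particular, $\alpha^*(H)$, $\alpha_q(H)$ and $\alpha_{qc}(H)$ are at most $K$.*

*(ii) Every induced subgraph of $H$ on $s$ vertices has $\chi_q\ge\chi_{qc}\ge s/K$.*

Thus, for every fixed $\epsilon>0$ and large $k$, at least $2^{(\log k)^{5/4-\epsilon}}$ vertices are needed to force an operator independent set of size $k$ in a graph or in its complement.

On our graphs, some finite level of the relaxations of [GLL18] certifies a bound of $n^{o(1)}$ on both sides. We do not bound that level. The results concern specially constructed graphs, and do not improve the value of any relaxation on $G_{n,1/2}$. We do not know whether the exponent $4/5$ can be made arbitrarily small.

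**Techniques.** The vertices are binary strings, cut into short blocks. From a large feasible solution we obtain two entangled sources of vertices that agree up to some block and are unpredictable in that block. Adjacency is decided by locating the first block in which two strings differ, and using it to extract a nearly unbiased bit from the two strings. The analysis never conditions on a vertex. It conditions only on a common prefix and on short messages computed from the two sides.

Several ingredients come from earlier work.

- Using the first difference goes back to product constructions such as Abbott's [Abb72]. Locating a block with entropy and then extracting is the plan of [BRSW12].
- We use Trevisan's extractor [Tre01], following the analysis against quantum side information of De, Portmann, Vidick and Renner [DPVR12].
- Our procedure for merging strings is a variant of those of Rao [Rao09] and Cohen [Coh16], based on alternating extraction [DP07].
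- The closest quantum setting is the measurement adversary of Aggarwal, Boddu, Jain and Obremski [ABJO24]. Boddu, Jain and Kapshikar [BJK21] analyzed alternating extraction in that setting, in finite dimension.

What we add is the reduction from the noncommutative relaxations to an extraction problem (Section 3.1), and an analysis of the extraction that is valid in every tracial algebra (Section 3.2).

**Organization.** Section 2 introduces arrays of operators and two measures of their randomness, and states the properties that we need. Section 3 constructs the graph and proves the theorems. Appendix A proves the properties stated in Section 2.

**Preliminaries.** Logarithms are to base 2, strings are ordered lexicographically, and sums over pairs of vertices are over ordered pairs. A *contraction* is an element of operator norm at most 1.

We use the following standard facts about a von Neumann algebra with a finite faithful normal trace $\mathrm{Tr}$. Polar decompositions exist, and Hölder's inequality holds for the norms $\|a\|_p=(\mathrm{Tr}\,|a|^p)^{1/p}$. For positive $a,b$ we have $\mathrm{Tr}(ab)\ge0$, and $a^2\le b^2$ implies $a\le b$. For positive $a,b$ we also have the Powers-Størmer inequality $\|a^{1/2}-b^{1/2}\|_2^2\le\|a-b\|_1$ (see [Haa75]). A reader who thinks only of matrices will miss none of the ideas.

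## 2 Arrays of operators

In this section we set up the operator analogue of a pair of random vertices. Section 2.1 gives the definitions, and Section 2.2 states their properties. Throughout, $V=\{0,1\}^m$ and $(M,\tau)$ is a tracial algebra. No constant depends on $(M,\tau)$.

### 2.1 Definitions

**Arrays.** An *array* is a $V\times V$ matrix $A$ with entries in $M$. The arrays form a von Neumann algebra with trace $\mathrm{Tr}\,A=\sum_x\tau(A_{xx})$. We write $\|A\|$ for $\|A\|_2$. The *mass* of a pair $(x,y)$ is $\tau(A_{xy}^*A_{xy})$, so the total mass is $\|A\|^2$.

For $X\subseteq V$, let $\Pi_X$ be the diagonal 0-1 array that selects $X$. For a function $f:V\to Z$, let $\Pi^f_z:=\Pi_{f^{-1}(z)}$. The range $Z$ will always be the set of all binary strings of a specified length. The identity function on $V$ is denoted by $\mathrm{id}$.

**Predictability.** The *predictability* of $f$ in $A$ is

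$$g(f,A):=\inf\{\mathrm{Tr}\,\omega\ :\ \omega\ge A^*\Pi^f_zA\ \text{ for all } z\in Z\}.$$

One may view an array of norm 1 as a state shared by a row player and a column player. Then $g(f,A)$ bounds the probability that the column player guesses the value of $f$ on the row.

**Defect.** An *$f$-average* is an array of the form

$$T=|Z|^{-1/2}\sum_{z\in Z}U_z\Pi^f_z, \tag{2}$$

where the $U_z$ are contractions. It is itself a contraction, since $TT^*=|Z|^{-1}\sum_zU_z\Pi^f_zU_z^*\le1$. The *defect* of $f$ in $A$ is

$$D(f,A):=\inf_T\big(\|A\|^2-\|TA\|^2\big)=\inf_T\big\|(1-T^*T)^{1/2}A\big\|^2, \tag{3}$$

where $T$ ranges over the $f$-averages. A small defect means that $f$ looks nearly uniform to the column player. Note that $D(f,\lambda A)=\lambda^2D(f,A)$ for $\lambda\ge0$.

Predictability and defect correspond to the conditional min-entropy and max-entropy of [KRS09]. For a function of the columns, we use the same definitions with $A^*$ in place of $A$.

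**Rectangles.** For a *rectangle* $R=X\times Y$, let $A_R:=\Pi_XA\Pi_Y$. Let $\mathcal R$ be a partition of $V\times V$ into rectangles. A function $F:V\times V\to Z$ is *row-determined* on $\mathcal R$ if on every $R\in\mathcal R$ it has the form $F(x,y)=f_R(x)$. Its *error* is then

$$e_{\rm row}(F,\mathcal R):=\Big(\sum_{R\in\mathcal R}D(f_R,A_R)\Big)^{1/2}.$$

The values of $f_R$ outside the rows of $R$ do not affect this quantity. *Column-determined* functions and their error $e_{\rm col}$ are defined in the same way, using $(A_R)^*$.

### 2.2 Useful properties

**Basic rules.** The next two lemmas are proved in Appendix A.1.

**Lemma 2.1.** *Let $A,B$ be arrays and let $f:V\to Z$.*

*(a) If $X\subseteq V$ and $U$ is a contraction, then $g(f,\Pi_XAU)\le g(f,A)$.*

*(b) If $\sum_iU_iU_i^*\le1$, then $\sum_iD(f,AU_i)\le D(f,A)$.*

*(c) $D(f,A)^{1/2}\le D(f,B)^{1/2}+\|A-B\|$.*

*(d) Replacing $f$ by a prefix of $f$ does not increase the defect. Adding a constant string to $f$ modulo 2 does not change it.*

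*(e) If $Z=\{0,1\}$, then $\big(\|\Pi^f_0A\|-\|\Pi^f_1A\|\big)^2\le2D(f,A)$.*

**Collisions.** In a positive array, a function is unpredictable as soon as it rarely takes the same value on the row and on the column. This is a form of the bound of Barnum and Knill [BK02].

**Lemma 2.2.** *Let $A\ge0$ and $\|A\|=1$. If the pairs with $f(x)=f(y)$ have total mass $\mu$, then $g(f,A)\le\sqrt\mu$.*

**Seeded extraction.** For a typical short seed, Trevisan's extractor turns an unpredictable string into a nearly uniform one. The next lemma is proved in Appendix A.2.

**Lemma 2.3.** *Fix an integer $p\ge2$ and a real $c>0$. For all sufficiently large $N$, with $d=p\lfloor(1+9c)\log N\rfloor$ and $\ell=\lfloor\log^2N\rfloor$, there is a polynomial time computable function $E:\{0,1\}^N\times\{0,1\}^d\to\{0,1\}^\ell$ such that for every array $A$ and every $f:V\to\{0,1\}^N$,*

$$2^{-d}\sum_{\sigma\in\{0,1\}^d}D\big(E(f(\cdot),\sigma),A\big)\ \le\ N^{-c}\,\|A\|^2+2^{N^{(1+10c)/p}}\,g(f,A).$$

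## 3 The noncommutative relaxations on an explicit graph

In this section we prove Theorems 1.1 and 1.2. Both follow from a single inequality. For nonnegative scalars $P_x$, the best constant in (4) below is $\alpha(H)$, by the theorem of Motzkin and Straus [MS65].

**Theorem 3.1.** *For every fixed $\epsilon>0$ and all sufficiently large $n$, there is an explicit graph $G$ on $n$ vertices with the following property. Let $H$ be $G$ or $\overline G$, and let $K=2^{(\log n)^{4/5+\epsilon}}$. Then any positive elements $P_x$ of a tracial algebra, one for each vertex, satisfy*

$$\sum_{x,y}\tau(P_xP_y)\ \le\ K\sum_{x\simeq y\text{ in }H}\tau(P_xP_y). \tag{4}$$

We prove Theorem 3.1 in Section 3.1, using the following extraction theorem. The latter is proved in Section 3.2.

**Theorem 3.2.** *Fix $0<\delta<1/100$, let $m$ be sufficiently large, and let $w=\lfloor m^{2/5}\rfloor$. There is a polynomial time computable function $\Phi:\{0,1\}^w\times V\times V\to\{0,1\}$ with the following property. Suppose that an array $A$ with $\|A\|=1$ and a function $f:V\to\{0,1\}^w$ satisfy*

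$$g(f,A)\le2^{-m^{1/5+9\delta}},\qquad \max\{g(\mathrm{id},A),\,g(\mathrm{id},A^*)\}\le2^{-m^{4/5+9\delta}}. \tag{5}$$

*For $i\in\{0,1\}$, let $\mu_i$ be the mass of the pairs with $f(x)<f(y)$ and $\Phi(f(x),x,y)=i$. Then $|\sqrt{\mu_0}-\sqrt{\mu_1}|\le1/10$.*

*Proof of Theorem 1.1.* Let $p_x$ be projections that are orthogonal on the edges of $H$, and let $W=\sum_xp_x$. Only the terms with $x=y$ remain on the right side of (4). Hence $\tau(W)^2\le\tau(W^2)\le K\tau(W)$, and $\tau(W)\le K$. $\square$

*Proof of Theorem 1.2.* Given an operator independent set of size $a$ in $H$, let $P_x=\sum_i\rho_{i,x}$. The left side of (4) equals $a^2\tau(\rho^2)$. By (1),

$$\sum_{x\simeq y}\tau(P_xP_y)=\sum_i\sum_{x\simeq y}\tau(\rho_{i,x}\rho_{i,y})\le\sum_i\sum_{x,y}\tau(\rho_{i,x}\rho_{i,y})=a\,\tau(\rho^2).$$

Since $\tau(\rho^2)>0$, we get $a\le K$, which is (i).

For (ii), consider a coloring by projections of an induced subgraph on $s$ vertices. The traces of all the projections sum to $s$. By Theorem 1.1, the traces of those of any one color sum to at most $K$. $\square$

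### 3.1 The graph

We first take $n=2^m$ and vertex set $V$. Fix $\delta$ with $0<\delta<\min\{\epsilon/10,1/100\}$, and let $w$ and $\Phi$ be as in Theorem 3.2. Cut every $x\in V$ into $b=\lceil m/w\rceil$ consecutive blocks $x^{(1)},\dots,x^{(b)}$ of length $w$, padding the last one with zeros.

For $x<y$, let $j$ be the first index with $x^{(j)}\ne y^{(j)}$. The graph $G$ is defined by

$$xy\text{ is an edge}\iff\Phi(x^{(j)},x,y)=1.$$

This graph is explicit.

*Proof of Theorem 3.1.* Let $\kappa=m^{1/5+10\delta}$ and $k=b\kappa$. For large $m$ we have $m^{4/5+10\delta}\le k\le2m^{4/5+10\delta}$. We prove (4) with the constant $2^{2k}$.

For $0\le j\le b$, let $C_j$ be the sum of $\tau(P_xP_y)$ over the pairs that agree in their first $j$ blocks. Then $C_0$ is the left side of (4), and $C_b=\sum_x\tau(P_x^2)$. If $C_b\ge2^{-2k}C_0$, the terms with $x=y$ already give (4). So assume that $C_b<2^{-2k}C_0$.

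Let $j\ge1$ be the least index with $C_j<2^{-\kappa}C_{j-1}$. It exists, since otherwise $C_b\ge2^{-k}C_0$. By its minimality,

$$C_{j-1}\ge2^{-k}C_0>0,\qquad\text{and hence}\qquad C_b<2^{-k}C_{j-1}. \tag{6}$$

Define an array by

$$A_{xy}=\begin{cases}C_{j-1}^{-1/2}\,P_x^{1/2}P_y^{1/2}&\text{if $x$ and $y$ agree in their first $j-1$ blocks,}\\ 0&\text{otherwise.}\end{cases}$$

It is a direct sum of Gram matrices, so $A\ge0$, and in particular $A=A^*$. A pair that agrees in the first $j-1$ blocks has mass $\tau(P_xP_y)/C_{j-1}$, so $\|A\|=1$.

Let $f(x)=x^{(j)}$. The pairs with $f(x)=f(y)$ have mass $C_j/C_{j-1}<2^{-\kappa}$. By (6), the pairs with $x=y$ have mass less than $2^{-k}$. Lemma 2.2 gives

$$g(f,A)\le2^{-\kappa/2},\qquad g(\mathrm{id},A)=g(\mathrm{id},A^*)\le2^{-k/2}.$$

For large $m$ these bounds imply (5), so Theorem 3.2 applies.

The mass is symmetric in $x$ and $y$, and therefore $\mu_0+\mu_1\ge(1-2^{-\kappa})/2$. Thus the larger of $\sqrt{\mu_0}$ and $\sqrt{\mu_1}$ is at least $0.49$. By Theorem 3.2 the smaller is at least $0.39$, so $\mu_0,\mu_1\ge1/7$.

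A pair of positive mass with $f(x)<f(y)$ satisfies $x<y$, and its first difference is in block $j$. Hence the pairs that contribute to $\mu_1$ are edges of $G$, and those that contribute to $\mu_0$ are edges of $\overline G$. For either choice of $H$, (6) gives

$$\sum_{x\simeq y\text{ in }H}\tau(P_xP_y)\ \ge\ C_{j-1}/7\ \ge\ 2^{-2k}C_0 .$$

For general $n$, take $m=\lceil\log n\rceil$ and keep the first $n$ strings. Inequality (4) passes to induced subgraphs, by setting the other $P_x$ to 0. Finally, $2k\le4m^{4/5+10\delta}\le(\log n)^{4/5+\epsilon}$ for large $n$. $\square$

### 3.2 Extracting a bit

The function $\Phi$ first produces many strings from $f(x)$, one of which is nearly uniform. It then merges them in pairs until a single string is left. Lemma 3.1 shows that a nearly uniform string on one side can serve as a seed for extraction from the other side. Lemma 3.2 applies it twice to analyze one round of merging.

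A *$(J,J')$-exchange* refines a partition $\mathcal R$ by making the following three moves inside each of its rectangles.

1. Split the rows into at most $J$ classes $X_a$.
2. For each $a$, split the columns into at most $J'$ classes $Y_{ab}$.
3. For each $a$ and $b$, split the rows of $X_a\times Y_{ab}$ further, in any way.

The first move may reveal partial information about the seed, and the third may reveal all of it.

**Lemma 3.1.** *Suppose that $E:V\times\{0,1\}^d\to Z$ satisfies, for every array $B$,*

$$2^{-d}\sum_\sigma D\big(E(\cdot,\sigma),B\big)\le\eta\|B\|^2+\beta\,g(\mathrm{id},B). \tag{7}$$

*Let $A$ be an array with $\|A\|=1$, and let $s:V\times V\to\{0,1\}^d$ be row-determined on $\mathcal R$. Let $\mathcal R'$ be obtained from $\mathcal R$ by a $(J,J')$-exchange, and suppose that $s$ is constant on every rectangle of $\mathcal R'$. Then $F(x,y)=E(y,s(x,y))$ is column-determined on $\mathcal R'$, and*

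$$e_{\rm col}(F,\mathcal R')\ \le\ e_{\rm row}(s,\mathcal R)+\big(J\eta+|\mathcal R|\,JJ'\beta\,g(\mathrm{id},A^*)\big)^{1/2}. \tag{8}$$

*The same holds with rows and columns interchanged, and with $A$ in place of $A^*$.*

*Proof.* Since $s$ is constant on every rectangle of $\mathcal R'$, the function $F$ is column-determined. Write $\gamma=g(\mathrm{id},A^*)$.

Fix $Q\in\mathcal R$, and regard $s$ on $Q$ as a function of the row. Let $T=2^{-d/2}\sum_\sigma U_\sigma\Pi^s_\sigma$ be an $s$-average, and define

$$B=TA_Q,\qquad A'=T^*B.$$

Since $0\le1-T^*T\le1$, we have

$$\|A_Q-A'\|=\|(1-T^*T)A_Q\|\le\|(1-T^*T)^{1/2}A_Q\|. \tag{9}$$

We first bound the defects in $A'$.

Let $R=X\times Y_{ab}$ be a rectangle of $\mathcal R'$ inside $Q$, and let $\sigma$ be the value of $s$ on it. Then $T\Pi_X=2^{-d/2}U_\sigma\Pi_X$, so

$$(A'_R)^*=2^{-d/2}\,\big(\Pi_{Y_{ab}}B^*\big)\,U_\sigma\Pi_X .$$

For fixed $a,b,\sigma$, the sets $X$ that occur are disjoint, and hence $\sum_XU_\sigma\Pi_XU_\sigma^*\le1$. By Lemma 2.1(b), the defects of $E(\cdot,\sigma)$ in these arrays $(A'_R)^*$ sum to at most

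$$2^{-d}\,D\big(E(\cdot,\sigma),\,\Pi_{Y_{ab}}B^*\big).$$

The array $\Pi_{Y_{ab}}B^*$ does not depend on $\sigma$, so (7) bounds the sum over $\sigma$. This array is obtained from $A^*$ by selecting rows and multiplying on the right by a contraction. By Lemma 2.1(a), the predictability of $\mathrm{id}$ in it is at most $\gamma$. The sum over $\sigma$ is therefore at most $\eta\|\Pi_{Y_{ab}}B^*\|^2+\beta\gamma$.

For each $a$ the sets $Y_{ab}$ are disjoint, and $\|B\|\le\|A_Q\|$. Summing over $b$ and then over $a$, the defects of $F$ in all the arrays $(A'_R)^*$ with $R\subseteq Q$ sum to at most

$$h_Q:=J\eta\|A_Q\|^2+JJ'\beta\gamma .$$

We now return from $A'$ to $A$. By Lemma 2.1(c) and the triangle inequality in $\ell_2$, the square root of the sum of these defects increases by at most $\|A_Q-A'\|$. Use (9) and take the infimum over $T$. Writing $F_R$ for the function of the column that equals $F$ on $R$, we get

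$$\Big(\sum_{R\in\mathcal R',\,R\subseteq Q}D\big(F_R,(A_R)^*\big)\Big)^{1/2}\le D(s,A_Q)^{1/2}+h_Q^{1/2}.$$

Since $\sum_Q\|A_Q\|^2=1$, the triangle inequality over $Q\in\mathcal R$ gives (8). For the last assertion, apply (8) to $A^*$. $\square$

**Three extractors.** We use Lemma 2.3 three times. The seed length of $E_i$ is denoted by $d_i$.

- $E_0$ has $N=w$, $c=\delta$ and $p=2$. Its number of seeds is $t:=2^{d_0}\le w^{2+18\delta}\le m^{4/5+7.2\delta}$.
- $E_1$ has $N=m$, $c=1$ and $p=22$. It satisfies (7) with $\eta=1/m$ and $\beta=2^{\sqrt m}$. Its number of seeds is $2^{d_1}\le m^{220}$.
- $E_2$ has $N=m$, $c=221$ and $p=4422$. It satisfies (7) with $\eta=m^{-221}$ and $\beta=2^{\sqrt m}$.

The point of the last choice is that $2^{d_1}\eta\le1/m$. Hence $E_2$ still works after $d_1$ bits of information about its seed have been revealed.

Let $L=d_2$, so that $d_1\le L=O(\log m)$. We cut the outputs of all three extractors to their first $L$ bits, which preserves the guarantees by Lemma 2.1(d). When an $L$-bit string is used as a seed for $E_1$, only its first $d_1$ bits are read.

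**The function $\Phi$.** Given $x,y\in V$, two strings $u,v\in\{0,1\}^L$ are *merged* into $u''\oplus v''$, where

$$u'=E_2(y,u),\quad v'=E_1(y,v),\qquad u''=E_1(x,u'),\quad v''=E_2(x,v'). \tag{10}$$

We call $u',v'$ the *intermediate* strings.

To compute $\Phi(z,x,y)$, start with the list of the $t$ strings $E_0(z,\sigma)$, for $\sigma\in\{0,1\}^{d_0}$. In each *round*, divide the list into consecutive pairs and merge every pair. After $d_0$ rounds one string remains, and $\Phi(z,x,y)$ is its first bit. This takes time polynomial in $m$.

From now on, $A$ and $f$ satisfy (5), and $z=f(x)$. Every string in the computation is then a function of $(x,y)$. We refine the trivial partition by two exchanges per round. Each exchange will have $J,J'\le2^L$, and at most $2^{tL+w}$ parts in its third move. For large $m$,

$$2d_0\big((t+2)L+w\big)\le m^{4/5+8\delta},$$

so $|\mathcal R|JJ'\le2^{m^{4/5+8\delta}}$ at every exchange. By (5), the second term under the square root in (8) is at most

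$$2^{\,m^{4/5+8\delta}+\sqrt m-m^{4/5+9\delta}}\le1/m .$$

We will use $E_1$ only with $J=1$, and $E_2$ only with $J=2^{d_1}$. In both cases $J\eta\le1/m$. Thus every application of Lemma 3.1 increases the error by at most $\sqrt{2/m}$.

**Lemma 3.2.** *Suppose that at the start of a round, all strings in the list are row-determined on the current partition, and one of them has error at most $e$. Then there are two exchanges, obeying the bounds above, after which:*

*(i) all strings in the new list are row-determined, and one of them has error at most $e+2\sqrt{2/m}$;*

*(ii) $f(x)$ and $f(y)$ are constant on every rectangle.*

*Proof.* In the third move of the first exchange, we split the rows according to $f(x)$ and the entire current list. All intermediate strings then become column-determined. The second exchange has rows and columns interchanged. In its third move, we split the columns according to $f(y)$ and all the intermediate strings. All strings $u''$ and $v''$ then become row-determined, and so does the new list. This also gives (ii).

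It remains to choose the first two moves of each exchange. Let $(u,v)$ be the pair that contains the string of error at most $e$.

*Case 1: that string is $u$.* In the first exchange, split the rows according to the first $d_1$ bits of $v$. Then $v'=E_1(y,v)$ is a function of the column, and we split the columns according to its value. Apply Lemma 3.1 to $E_2$ with seed $u$. After the exchange, $u'$ has column error at most $e+\sqrt{2/m}$, and $v'$ is constant on every rectangle.

In the second exchange, the first move is trivial. Since $v'$ is constant, $v''=E_2(x,v')$ is a function of the row, and in the second move we split the rows according to its value. Apply Lemma 3.1 to $E_1$ with the first $d_1$ bits of $u'$ as the seed, using Lemma 2.1(d). After the exchange, $u''$ has row error at most $e+2\sqrt{2/m}$, and $v''$ is constant on every rectangle.

*Case 2: that string is $v$.* In the first exchange, the first two moves are trivial. Apply Lemma 3.1 to $E_1$ with the first $d_1$ bits of $v$ as the seed. After the exchange, $v'$ has column error at most $e+\sqrt{2/m}$.

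In the second exchange, split the columns according to the first $d_1$ bits of $u'$. Then $u''=E_1(x,u')$ is a function of the row, and we split the rows according to its value. Apply Lemma 3.1 to $E_2$ with seed $v'$. After the exchange, $v''$ has row error at most $e+2\sqrt{2/m}$, and $u''$ is constant on every rectangle.

In both cases, Lemma 2.1(d) shows that $u''\oplus v''$ has row error at most $e+2\sqrt{2/m}$. $\square$

*Proof of Theorem 3.2.* The strings of the initial list are row-determined on the trivial partition. By Lemma 2.3 and (5), their average defect is at most

$$w^{-\delta}+2^{\,m^{1/5+2\delta}-m^{1/5+9\delta}}=o(1).$$

Hence one of them has error $o(1)$. Apply Lemma 3.2 to each of the $d_0=O(\log m)$ rounds, and let $\mathcal R$ be the final partition. By Lemma 2.1(d), the bit $\Phi(f(x),x,y)$ is row-determined on $\mathcal R$ with error

$$e\le o(1)+2d_0\sqrt{2/m}=o(1).$$

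By Lemma 3.2(ii), the set of pairs with $f(x)<f(y)$ is the union of a subfamily $\mathcal R_<$ of $\mathcal R$. Let $\mu_{i,R}$ be the mass of the pairs in $R$ on which the bit equals $i$. The triangle inequality and Lemma 2.1(e) give

$$(\sqrt{\mu_0}-\sqrt{\mu_1})^2\le\sum_{R\in\mathcal R_<}\big(\sqrt{\mu_{0,R}}-\sqrt{\mu_{1,R}}\big)^2\le2e^2 .$$

This is at most $1/100$ once $m$ exceeds a bound that depends only on $\delta$. $\square$

## A Properties of predictability and defect

The facts proved here have known counterparts in finite dimension. We give full proofs because we need them in every tracial algebra, and for arrays that are not normalized.

### A.1 Basic properties

*Proof of Lemma 2.1.* (a) Diagonal 0-1 arrays commute, so $\Pi_X\Pi^f_z\Pi_X\le\Pi^f_z$. If $\omega\ge A^*\Pi^f_zA$ for all $z$, then $U^*\omega U\ge(\Pi_XAU)^*\Pi^f_z(\Pi_XAU)$ for all $z$. Moreover, $\mathrm{Tr}(U^*\omega U)\le\mathrm{Tr}\,\omega$.

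(b) For an $f$-average $T$, let $S=(1-T^*T)^{1/2}$. Then

$$\sum_iD(f,AU_i)\le\sum_i\|SAU_i\|^2=\mathrm{Tr}\Big(SA\Big(\sum_iU_iU_i^*\Big)A^*S\Big)\le\|SA\|^2 .$$

Take the infimum over $T$.

(c) The array $S$ is a contraction, so $\|SA\|\le\|SB\|+\|A-B\|$. Take the infimum over $T$.

(d) Write $Z=Z_1\times Z_2$, and let $f_1$ be the first component of $f$. Given the $f$-average (2), put

$$U'_{z_1}=|Z_2|^{-1/2}\sum_{z_2}U_{z_1z_2}\Pi^f_{z_1z_2}.$$

This is a contraction, by the computation that follows (2), and $T=|Z_1|^{-1/2}\sum_{z_1}U'_{z_1}\Pi^{f_1}_{z_1}$. So every $f$-average is an $f_1$-average, and $D(f_1,A)\le D(f,A)$. Adding a constant string only permutes the terms of (2).

(e) Let $a_i=\|\Pi^f_iA\|$. Every $f$-average satisfies $\|TA\|\le(a_0+a_1)/\sqrt2$. Hence $\|A\|^2-\|TA\|^2\ge(a_0-a_1)^2/2$. $\square$

*Proof of Lemma 2.2.* Let $S_z=A^{1/2}\Pi^f_zA^{1/2}$ and $S=(\sum_zS_z^2)^{1/2}$. Since $S_z^2\le S^2$, we have $S_z\le S$. Hence $\omega=A^{1/2}SA^{1/2}$ satisfies $\omega\ge A\Pi^f_zA$ for all $z$. Furthermore,

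$$\|S\|^2=\sum_z\mathrm{Tr}\,S_z^2=\sum_z\|\Pi^f_zA\Pi^f_z\|^2=\mu .$$

By the Cauchy-Schwarz inequality, $\mathrm{Tr}\,\omega=\mathrm{Tr}(AS)\le\sqrt\mu$. $\square$

The next lemma bounds the defect by a distance in the trace norm.

**Lemma A.1.** *Let $\rho_z=A^*\Pi^f_zA$ and $\rho=A^*A$. Then $D(f,A)\le\sum_z\big\|\rho_z-\rho/|Z|\big\|_1$.*

*Proof.* By polar decomposition, there are contractions $U_z$ with $U_z\Pi^f_zA=\rho_z^{1/2}$. The corresponding $f$-average satisfies

$$\|A\|^2-\|TA\|^2=\sum_z\|\rho_z^{1/2}\|^2-\frac1{|Z|}\Big\|\sum_z\rho_z^{1/2}\Big\|^2=\min_B\sum_z\|\rho_z^{1/2}-B\|^2 .$$

Take $B=(\rho/|Z|)^{1/2}$ and apply the Powers-Størmer inequality. $\square$

### A.2 The seeded extractor

**One output bit.** Call a function $C:\{0,1\}^N\times\{0,1\}^q\to\{0,1\}$ *$\lambda$-biased* if, for uniformly random $\sigma$,

$$\big|\mathbb E_\sigma(-1)^{C(a,\sigma)+C(a',\sigma)}\big|\le\lambda\qquad\text{for all } a\ne a'.$$

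Binary linear codes of dimension $N$, bias $\lambda/2$ and length $O(N/\lambda^3)$ can be constructed in time polynomial in $N/\lambda$ [NN93, ABN+92]. Repeat the coordinates of such a code cyclically up to length $2^q$. This increases the bias by at most the original length divided by $2^q$. We thus obtain a $\lambda$-biased function whenever $2^q\ge C_0N/\lambda^4$, for an absolute constant $C_0$.

The next lemma follows Renner's proof of the leftover hash lemma [Ren05].

**Lemma A.2.** *Let $C$ be $\lambda$-biased. Let $\Gamma\subseteq\{0,1\}^N$, let the arrays $\rho_a$ satisfy $0\le\rho_a\le\omega$ for $a\in\Gamma$, and let $\rho=\sum_{a\in\Gamma}\rho_a$. Then*

$$\mathbb E_\sigma\Big\|\sum_{a\in\Gamma}(-1)^{C(a,\sigma)}\rho_a\Big\|_1\le2\sqrt\lambda\,\mathrm{Tr}\,\rho+\frac{\mathrm{Tr}\,\omega}{\sqrt\lambda}.$$

*Proof.* We may assume that $\omega$ is invertible, by adding a multiple of 1 that tends to 0. Let $\nu=\rho+\omega/\lambda$, and write $\tilde B=\nu^{-1/4}B\nu^{-1/4}$. Hölder's inequality with exponents $4,2,4$ gives

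$$\|B\|_1\le(\mathrm{Tr}\,\nu)^{1/2}\|\tilde B\|.$$

Since $\rho\le\nu$ and $\rho_a\le\lambda\nu$, we have $\|\tilde\rho\|^2\le\mathrm{Tr}\,\rho$ and $\|\tilde\rho_a\|^2\le\lambda\,\mathrm{Tr}\,\rho_a$. The numbers $\mathrm{Tr}(\tilde\rho_a\tilde\rho_{a'})$ are nonnegative, so

$$\mathbb E_\sigma\Big\|\sum_a(-1)^{C(a,\sigma)}\tilde\rho_a\Big\|^2\le\lambda\|\tilde\rho\|^2+\sum_a\|\tilde\rho_a\|^2\le2\lambda\,\mathrm{Tr}\,\rho .$$

The expectation in the lemma is therefore at most $\big(2\,\mathrm{Tr}\,\rho\cdot(\lambda\,\mathrm{Tr}\,\rho+\mathrm{Tr}\,\omega)\big)^{1/2}$. Now use $\sqrt{2rs}\le\sqrt\lambda\,r+s/(2\sqrt\lambda)$. $\square$

**Many output bits.** We apply $C$ to several nearly disjoint parts of one seed, as in [Tre01].

*Proof of Lemma 2.3.* Let $q=\lfloor(1+9c)\log N\rfloor$ and $\lambda=N^{-2.2c}$. Since $N/\lambda^4=N^{1+8.8c}$, a $\lambda$-biased function $C$ with this $q$ exists for large $N$.

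Index the $d=pq$ bits of the seed by $\{1,\dots,q\}\times\{1,\dots,p\}$. We choose sets $S_1,\dots,S_\ell$, each the graph of a function from $\{1,\dots,q\}$ to $\{1,\dots,p\}$, whose pairwise intersections have size at most

$$h:=q/p+q^{2/3}.$$

By Hoeffding's inequality, a random function violates this bound against a given one with probability at most $\exp(-2q^{1/3})<1/\ell$. So the sets can be chosen greedily, and this takes polynomial time since $p^q=N^{O(1)}$. The $i$th bit of $E(a,\sigma)$ is defined to be $C(a,\sigma|_{S_i})$.

Let $\rho_a=A^*\Pi^f_aA$ and $\rho=A^*A$, and let $\omega\ge\rho_a$ for all $a$. For a string $z$ of length at most $\ell$, let $\rho^\sigma_z$ be the sum of $\rho_a$ over those $a$ for which $E(a,\sigma)$ begins with $z$. For $z\in\{0,1\}^\ell$ we have the telescoping identity

$$\rho^\sigma_z-2^{-\ell}\rho=\sum_{i=1}^\ell2^{i-\ell}\Big(\rho^\sigma_{z_1\cdots z_i}-\tfrac12\rho^\sigma_{z_1\cdots z_{i-1}}\Big).$$

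Together with Lemma A.1, it gives

$$D\big(E(f(\cdot),\sigma),A\big)\le\sum_{i=1}^\ell\ \sum_{z\in\{0,1\}^{i-1}}\|\rho^\sigma_{z0}-\rho^\sigma_{z1}\|_1 . \tag{11}$$

Fix $i$, and fix the bits of $\sigma$ outside $S_i$. For a given $a$, each of the first $i-1$ output bits is now a function of at most $h$ of the remaining seed bits. Place two strings $a$ in the same class if all these $i-1$ functions coincide. There are at most $\Lambda=2^{\ell2^h}$ classes.

For every value of $\sigma|_{S_i}$, the first $i-1$ output bits are constant on each class. So the inner sum in (11) is at most

$$\sum_{\text{classes }\Gamma}\Big\|\sum_{a\in\Gamma}(-1)^{C(a,\sigma|_{S_i})}\rho_a\Big\|_1 .$$

By Lemma A.2, its average over $\sigma|_{S_i}$ is at most $2\sqrt\lambda\,\|A\|^2+\Lambda\lambda^{-1/2}\,\mathrm{Tr}\,\omega$. Average over the other seed bits, sum over $i$, and take the infimum over $\omega$. This gives

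$$\mathbb E_\sigma D\big(E(f(\cdot),\sigma),A\big)\le2\ell\sqrt\lambda\,\|A\|^2+\ell\Lambda\lambda^{-1/2}\,g(f,A).$$

For large $N$ we have $2\ell\sqrt\lambda=2\ell N^{-1.1c}\le N^{-c}$, and

$$\log(\ell\Lambda\lambda^{-1/2})\le N^{(1+9c)/p+o(1)}\le N^{(1+10c)/p}.$$

This completes the proof. $\square$
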